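\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}

\title{Weak-Hessian Thresholds and Sharp Oracle Rates for Locally Anisotropic Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a density on $\R^d$ with Lipschitz gradient and square-integrable weak Hessian, a second-order kernel with the best scalar bandwidth has mean integrated squared error of order $n^{-4/(d+4)}$. This paper determines how much is gained when an oracle chooses, at each point of estimation, any deterministic, bounded, even, nonnegative kernel. Local bandwidth matrices are a special case. We prove that the rate cannot be improved at any density in $C^{1,1}$, nor at any continuous density in $W^{2,d}_{\rm loc}$ that vanishes at infinity. Both regularity exponents are sharp. For $0<\alpha<1$, every density in $C^{1,\alpha}$ has oracle risk at least of order $n^{-1+d\alpha/(d+2+2\alpha)}$, and we construct a density in that class which attains this order with local diagonal bandwidth matrices. For $d\ge2$ it can be placed in $W^{2,p}$ for any given $1\le p<d$. Consequently, $H^2(\R^d)$ contains densities with a faster oracle rate if and only if $d\ge3$, and then every exponent strictly between $4/(d+4)$ and $1$ occurs. For $C^{1,1}$ densities with square-integrable weak Hessian, we also find the exact asymptotic constant of the oracle risk.
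\end{abstract}

\noindent\textbf{Keywords:} Kernel density estimation, local bandwidth matrices, weak Hessian, $C^{1,1}$ smoothness, lower bounds

\noindent\textbf{MSC 2020:} Primary 62G07, 62G20; secondary 35B50, 46E35.

\section{Introduction}\label{sec:intro}

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $\R^d$. A kernel density estimator whose kernel may vary with the point of estimation has the form
\begin{equation}\label{eq:estimator}
\widehat f(x)=\frac1n\sum_{i=1}^n W_{n,x}(x-X_i),\qquad x\in\R^d,
\end{equation}
where each $W_{n,x}$ is an even probability density. The choice $W_{n,x}(y)=h^{-d}K(y/h)$ gives the ordinary estimator. Kabgani and Lotfian \cite{KL} derive the classical expansion of its Mean Integrated Squared Error (MISE), with rate $n^{-4/(d+4)}$, under weak curvature. They assume $f\in H^2(\R)$ in one dimension, and $f\in C^{1,1}(\R^d)$ with square-integrable weak Hessian in general. They note that the Epanechnikov kernel remains optimal in one dimension, and they leave bandwidth matrices and local bandwidths for future work.

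We ask how far those two extensions, used together, can improve the result. To make the lower bounds strong, we let an oracle that knows $f$ choose every $W_{n,x}$ freely. This is not a minimax question. Minimax theory for local anisotropic bandwidths, as in \cite{GL}, describes the hardest densities in a class. Our lower bounds hold at \emph{each} density, so they describe the easiest ones. For the ordinary univariate estimator and $L^1$ loss, bounds of this kind go back to Devroye and Penrod \cite{DP}.

The obstacle is that local tuning can remove the bias. Terrell and Scott \cite{TS} showed, for smooth densities, that a local bandwidth matrix cancels the leading bias where the Hessian is indefinite. They also computed the pointwise asymptotic risk, in terms of the Hessian determinant, where it is definite. Hazelton \cite{Haz} and Sain and Scott \cite{SS} studied nonshrinking bandwidths with exactly zero bias, and Devroye and Lugosi \cite{DL} proved that the univariate $L^1$ oracle cannot be matched from the data uniformly over all densities. Since the oracle may use kernels that do not shrink, a Taylor expansion alone gives no lower bound.

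The first contribution is the regularity threshold for the second-order rate. That rate is unimprovable at every $C^{1,1}$ density, and at every continuous density that vanishes at infinity and has a weak Hessian in $L^d_{\rm loc}$. No exponent $p<d$ suffices. Thus the two classes used in \cite{KL} behave differently in dimension three and higher: $C^{1,1}$ forces the rate $n^{-4/(d+4)}$, whereas $H^2$ allows exponents arbitrarily close to the parametric one.

The second contribution is the exact best rate below the threshold. Among densities in $C^{1,\alpha}(\R^d)$, $0<\alpha\le1$, the smallest possible order of the oracle MISE is $n^{-\kappa(\alpha)}$, where
\begin{equation}\label{eq:kappa}
\kappa(\alpha):=1-\frac{d\alpha}{d+2+2\alpha}.
\end{equation}
There is no logarithmic gap between the bounds. The exponent \emph{decreases} with smoothness, and it meets the minimax exponent $(2+2\alpha)/(d+2+2\alpha)$ precisely at $C^{1,1}$.

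The third contribution is the exact constant under the multivariate hypotheses of \cite{KL}. It is an integral over the points at which $f$ dominates all its midpoint averages. In the simplest case the integrand is the determinant expression of \cite{TS}. What is added is the domain of integration, the correction for ties, and optimality over all kernels in \eqref{eq:estimator}. To our knowledge, the threshold, the exponent \eqref{eq:kappa} and this integrated limit are new.

Several tools come from analysis and geometry. Measuring a contact set by the slopes of its supporting planes is the Aleksandrov--Bakelman--Pucci method, where the critical role of $W^{2,d}$ is classical; see \cite[Chapter~9]{GT} and \cite{Lions}. Counting disjoint caps is familiar from random polytopes \cite{BL}. The optimal kernels are truncated in the manner of Epanechnikov \cite{Epa}, and one comparison result uses the Lewy--Stampacchia inequality \cite{LS}.

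In summary, we prove the following for deterministic, bounded, even, nonnegative kernels.
\begin{itemize}
\item A lower bound of order $n^{-\kappa(\alpha)}$ at every $C^{1,\alpha}$ density (Theorem~\ref{thm:holder}).
\item A lower bound of order $n^{-4/(d+4)}$ at every continuous $W^{2,d}_{\rm loc}$ density that vanishes at infinity (Theorem~\ref{thm:sobolev}).
\item The sharpness of both results, by one family of examples (Theorem~\ref{thm:example}).
\item The exact oracle constant for $C^{1,1}$ densities with square-integrable weak Hessian (Theorem~\ref{thm:constant}).
\end{itemize}

Section~\ref{sec:prelim} defines the oracle risk and gives two lemmas. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs the extremal densities. Section~\ref{sec:constant} derives the constant, Section~\ref{sec:examples} illustrates it, and Section~\ref{sec:discussion} discusses the scope of the results.

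\section{Preliminaries}\label{sec:prelim}

Throughout,
\[
a:=\frac4{d+4},\qquad R(g):=\int g^2 .
\]
We write $|A|$ for the Lebesgue measure of a set $A$, $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $\omega_d=|B_1|$. Positive constants $c,C$ may change from line to line and never depend on $n$.

\subsection{Kernel assumptions}

\begin{assumption}[\textbf{Admissible kernels}]\label{ass:kernel}
The class $\cK$ consists of the bounded measurable functions $W:\R^d\to[0,\infty)$ with $\int W=1$ and $W(-y)=W(y)$. We also fix an arbitrary $K\in\cK$ supported in $[-1,1]^d$, for example an Epanechnikov kernel.
\end{assumption}

Define the midpoint deficit
\[
\delta_x(y):=f(x)-\tfrac12\{f(x+y)+f(x-y)\}.
\]
For $W\in\cK$, the estimator $\widehat f_W(x)=n^{-1}\sum_iW(x-X_i)$ has bias $-\int W\delta_x$ and mean squared error
\begin{equation}\label{eq:mse}
\MSE_n(x;W)=\Bigl(\int W\delta_x\Bigr)^2+\frac1n\int W^2\{f(x)-\delta_x\}-\frac1n\Bigl(f(x)-\int W\delta_x\Bigr)^2 .
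\end{equation}
The pointwise and integrated oracle risks are
\[
e_n(x):=\inf_{W\in\cK}\MSE_n(x;W),\qquad \cR_n(f):=\int e_n(x)\,dx .
\]
Each $\MSE_n(x;W)$ is a continuous function of the pair $(x,f(x))$. The infimum of a family of continuous functions on $\R^{d+1}$ equals that of a countable subfamily. Hence $e_n$ is measurable, and $\cR_n(f)$ is the infimum of the MISE of \eqref{eq:estimator} over measurable deterministic choices $W_{n,x}\in\cK$.

We define $\cR_n^{\rm rad}(f)$ in the same way using only radial $W\in\cK$. We define $\cR_n^{\rm diag}(f)$ using only the kernels
\[
K_h(y):=\frac{K(y_1/h_1,\ldots,y_d/h_d)}{h_1\cdots h_d},\qquad h\in(0,\infty)^d .
\]
Both quantities are at least $\cR_n(f)$. If $f(x)=0$, then $\MSE_n(x;W)\le\|W\|_\infty^2$, so all three pointwise infima vanish at $x$.

\subsection{$C^{1,\alpha}$ functions and supporting planes}

For $0<\alpha\le1$, the class $C^{1,\alpha}(\R^d)$ consists of the functions whose gradient is globally $\alpha$-H\"older. Such a function satisfies, for some $L>0$,
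\begin{equation}\label{eq:taylor}
|f(z+v)-f(z)-\nabla f(z)\cdot v|\le L|v|^{1+\alpha},\qquad z,v\in\R^d .
\end{equation}
A density in this class vanishes at infinity. Indeed, for each $s>0$ its average over $B(z,s)$ is at least $f(z)-Ls^{1+\alpha}$, and this average tends to zero as $|z|\to\infty$. The Sobolev spaces $W^{2,p}$ and $H^2=W^{2,2}$ have their usual meaning.

Let $f$ be any continuous density that vanishes at infinity. Put $M=\max f$ and choose $r>0$ with $f<M/2$ outside $B_r$. For $\xi\in\R^d$ and $t\ge0$, define
\[
g(\xi):=\max_{|z|\le3r}\{f(z)-\xi\cdot z\},\qquad \ell_\xi(z):=g(\xi)+\xi\cdot z,
\]
\[
S(\xi,t):=\{z:\ |z|\le3r,\ f(z)\ge\ell_\xi(z)-t\},\qquad P:=B_{M/(24r)} .
\]
Thus $\ell_\xi$ touches $f$ from above on $\overline B_{3r}$ at the points of $S(\xi,0)$. We call $S(\xi,t)$ a cap.

\begin{lemma}[\textbf{Localization of caps}]\label{lem:local}
Let $\xi\in P$ and $0\le t\le M/4$. Then $\ell_\xi\ge3M/4$ on $\overline B_{3r}$, and $S(\xi,t)\subset\{f\ge M/2\}\subset B_r$. For $x\in B_r$, we have $x\pm y\in B_{3r}$ if $|y|\le2r$, and $f(x\pm y)<M/2$ if $|y|>2r$.
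\end{lemma}
\begin{proof}
On $\overline B_{3r}$ we have $|\xi\cdot z|\le M/8$, so $g(\xi)\ge7M/8$ and $\ell_\xi\ge3M/4$. The inclusions follow. The last assertion follows from the triangle inequality and the choice of $r$.
\end{proof}

\subsection{The pointwise variational problem}

When $\delta_x\ge0$, the last term of \eqref{eq:mse} is at most $f(x)^2/n=o(n^{-a})$ in absolute value, uniformly in $W$. The next lemma minimizes the other two terms.

\begin{lemma}[\textbf{Risk and sublevel volume}]\label{lem:var}
Let $m>0$, and let $\delta:\R^d\to[0,m]$ be even and measurable. Put $V(t)=|\{\delta\le t\}|$ and
\[
J_n(W):=\Bigl(\int W\delta\Bigr)^2+\frac1n\int W^2(m-\delta),\qquad
\Phi(v):=\frac d{d+4}\left\{\frac{(d+2)(d+4)m}{2dv}\right\}^{a}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $\limsup_{t\downarrow0}t^{-d/2}V(t)\le v\in(0,\infty)$, then $\liminf_n n^a\inf_{\cK}J_n\ge\Phi(v)$.
\item If $\lim_{t\downarrow0}t^{-d/2}V(t)=v\in(0,\infty]$, then $n^a\inf_{\cK}J_n\to\Phi(v)$, where $\Phi(\infty)=0$.
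\end{enumerate}
\end{lemma}
\begin{proof}
For $v<\infty$, define $\lambda=\lambda_n$ by $\lambda^{(d+4)/2}=(d+2)(d+4)m/(2dvn)$. Then $(1-a)\lambda^2=\Phi(v)n^{-a}$, and $\lambda<m$ for large $n$. Set
\[
I_1=\int(\lambda-\delta)_+=\int_0^\lambda V(t)\,dt,\qquad
I_2=\int(\lambda-\delta)_+^2=2\int_0^\lambda(\lambda-t)V(t)\,dt .
\]
For $W\in\cK$, two applications of the Cauchy--Schwarz inequality give
\[
\lambda\le\int W\delta+\int W(\lambda-\delta)_+\le J_n(W)^{1/2}\Bigl(1+\frac{nI_2}{m-\lambda}\Bigr)^{1/2}.
\]
Under the hypothesis of (i), $\limsup_n nI_2/m\le4/d$. Since $(1+4/d)^{-1}=1-a$, this proves (i).

Under the hypothesis of (ii) with $v<\infty$, we have $nI_2/m\to4/d$ and $I_2/I_1\sim a\lambda$. The kernel $W=(\lambda-\delta)_+/I_1$ then satisfies
\[
J_n(W)\le\Bigl(\lambda-\frac{I_2}{I_1}\Bigr)^2+\frac{mI_2}{nI_1^2}\sim\Bigl\{(1-a)^2+\frac{da^2}4\Bigr\}\lambda^2=(1-a)\lambda^2 .
\]
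If $v=\infty$, fix $v'\in(0,\infty)$ and put $t=(nv')^{-a/2}$. For large $n$, take $W$ uniform on a symmetric subset of $\{\delta\le t\}$ of measure $v't^{d/2}$. Then $J_n(W)\le(1+m)(nv')^{-a}$, and $v'$ is arbitrary.
\end{proof}

\section{MISE Lower Bounds under Weak Smoothness}\label{sec:lower}

\subsection{H\"older gradients}

The idea of the first bound is that a cap of $L^2$ size $n^{-1/2}$ costs about $1/n$, whatever kernels are used. Regularity of the gradient forces many such caps to be disjoint.

\begin{theorem}[\textbf{Lower bound under $C^{1,\alpha}$ smoothness}]\label{thm:holder}
Let $d\ge1$ and $0<\alpha\le1$. Every density $f\in C^{1,\alpha}(\R^d)$ satisfies
\[
\liminf_{n\to\infty}n^{\kappa(\alpha)}\cR_n(f)>0 .
\]
\end{theorem}
\begin{proof}
With $L$ from \eqref{eq:taylor}, define $s$ and $t$ by
\[
\omega_dL^2s^{d+2+2\alpha}=1/n,\qquad t=2Ls^{1+\alpha}.
\]
Take $n$ so large that $s\le r$ and $t\le M/4$.

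\emph{Step 1: The cost of one cap.} Fix $\xi\in P$, and put $S=S(\xi,t)$ and $u=(f-\ell_\xi+t)\mathbf 1_S$. A point $x_\xi\in S(\xi,0)$ lies in $B_r$, so $\nabla f(x_\xi)=\xi$. By \eqref{eq:taylor}, $u\ge Ls^{1+\alpha}$ on $B(x_\xi,s)$. Hence $R(u)\ge1/n$.

For $x\in S$ and every $y\in\R^d$,
\[
u(x)-\delta_x(y)=\tfrac12\{f(x+y)+f(x-y)\}-\ell_\xi(x)+t\le\tfrac12\{u(x+y)+u(x-y)\}.
\]
For $|y|\le2r$ this holds because $\ell_\xi$ is affine. For $|y|>2r$ the middle expression is negative, by Lemma~\ref{lem:local}. Integrate against $W\in\cK$. Since $f\ge M/2$ on $S$, the Cauchy--Schwarz inequality gives
\[
u(x)\le\int W\delta_x+(W*u)(x)\le\int W\delta_x+\Bigl\{\frac2M\,(W^2*f)(x)\,R(u)\Bigr\}^{1/2}.
\]
Now $(\int W\delta_x)^2\le\MSE_n(x;W)$ and $(W^2*f)(x)\le n\MSE_n(x;W)+M^2$. Squaring and minimizing over $W$, we obtain
\[
u(x)^2\le2e_n(x)+\frac4M\{ne_n(x)+M^2\}R(u).
\]
Integrating over $S$ and dividing by $R(u)\ge1/n$ yields
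\begin{equation}\label{eq:capcost}
1\le\Bigl(2+\frac4M\Bigr)n\int_Se_n+4M|S| .
\end{equation}

\emph{Step 2: Disjoint caps.} If $z\in S(\xi,t)$ and $|v|=s$, then
\[
f(z+v)\le\ell_\xi(z+v)\le f(z)+t+\xi\cdot v .
\]
Together with \eqref{eq:taylor}, this gives $|\nabla f(z)-\xi|\le3Ls^\alpha$. Slopes at distance at least $7Ls^\alpha$ therefore have disjoint caps. A maximal set of such slopes in $P$ has
\[
N\ge\Bigl(\frac{M}{168\,rLs^\alpha}\Bigr)^d=c\,n^{d\alpha/(d+2+2\alpha)}
\]
elements. Their caps lie in $\{f\ge M/2\}$, which has measure at most $2/M$. Summing \eqref{eq:capcost} gives $N-8\le(2+4/M)\,n\cR_n(f)$, which proves the theorem.
\end{proof}

\subsection{Weak Hessians}

Since $\kappa(1)=a$, the second-order rate is unimprovable at every $C^{1,1}$ density. The next result replaces boundedness of the weak Hessian by local integrability of its $d$th power.

\begin{theorem}[\textbf{Lower bound under weak $L^d$ curvature}]\label{thm:sobolev}
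Let $f\in W^{2,d}_{\rm loc}(\R^d)$ be a continuous density that vanishes at infinity. Then
\[
\liminf_{n\to\infty}n^{4/(d+4)}\cR_n(f)>0 .
\]
\end{theorem}
\begin{proof}
Let $\Gamma$ be the set of $x\in\overline B_r$ for which there is $c_x>0$ with $\delta_x(y)\ge c_x\min(|y|^2,1)$ for all $y$. This is a countable union of closed sets. For $x\in\Gamma$ we have $f(x)>0$, and Lemma~\ref{lem:var}(i) gives $\liminf_n n^ae_n(x)>0$. By Fatou's lemma, it suffices to prove that $|\Gamma|>0$.

\emph{Step 1: Almost every plane touches in $\Gamma$.} The function $g$ is convex and Lipschitz. By Aleksandrov's theorem, a convex function has a second-order Taylor expansion almost everywhere \cite[Chapter~6]{EG}. Thus, for almost every $\xi\in P$, there is $C_\xi>0$ such that
\[
g(\xi+q)\le g(\xi)+\nabla g(\xi)\cdot q+C_\xi|q|^2,\qquad q\in\R^d .
\]
Let $x\in S(\xi,0)$. Since $g(\xi+q)\ge g(\xi)-q\cdot x$, we have $\nabla g(\xi)=-x$. For $|z|\le3r$, it follows that
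\[
f(z)\le g(\xi+q)+(\xi+q)\cdot z\le\ell_\xi(z)+q\cdot(z-x)+C_\xi|q|^2 .
\]
Minimizing over $q$ gives $f(z)\le\ell_\xi(z)-|z-x|^2/(4C_\xi)$. Hence $\delta_x(y)\ge|y|^2/(4C_\xi)$ for $|y|\le2r$. For $|y|>2r$, Lemma~\ref{lem:local} gives $\delta_x(y)\ge M/4$. Therefore $x\in\Gamma$.

\emph{Step 2: The slopes cannot come from a null set.} Let $O\subset B_{2r}$ be an open set containing $\Gamma$. By Whitney's decomposition \cite[Chapter~VI]{Stein}, $O$ is a countable union of cubes $Q$ whose concentric enlargements $Q^*=\frac98Q$ lie in $O$ and have overlap bounded in terms of $d$. If $Q$ has side $s$, the Sobolev and Poincar\'e inequalities give, after scaling, an affine function $\ell$ with
\[
\sup_{Q^*}|f-\ell|\le Cs\,\|D^2f\|_{L^d(Q^*)} .
\]
Suppose $x\in Q\cap S(\xi,0)$. Then $f(x+v)-f(x)\le\xi\cdot v$ for $|v|=s/16$, and so
\[
|\xi-\nabla\ell|\le C\|D^2f\|_{L^d(Q^*)} .
\]
The slopes of the planes touching in $Q$ thus lie in a ball of volume $C\int_{Q^*}|D^2f|^d$. Summing over $Q$ and using Step~1, we get $|P|\le C\int_O|D^2f|^d$, where $C$ depends only on $d$. If $|\Gamma|=0$, the right-hand side can be made arbitrarily small, a contradiction.
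\end{proof}

\section{Densities Attaining the Lower Bound}\label{sec:upper}

The extremal densities concentrate their concavity near a product of Cantor sets. Elsewhere, a suitable bandwidth gives nonnegative bias, which can be reduced to zero by enlarging the bandwidth. Only a one-sided bias estimate is therefore needed.

\subsection{A Cantor construction with a weak Hessian}

Fix $0<\alpha<1$ and put $\beta=1+\alpha$. If $d\ge2$, also fix $1\le p<d$. Choose $\theta>1$ such that
\[
\gamma:=\theta\beta<2\qquad\text{and, if }d\ge2,\qquad\theta p<d .
\]
Let $E\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $\eta=2^{-1/\alpha}$. Let $\mu$ be its natural probability measure, and put
\[
\rho(t):=\operatorname{dist}(t,E),\qquad\sigma(x):=\max_i\rho(x_i).
\]
At level $k$ there are $2^k$ intervals, each of length $\eta^k$ and mass $2^{-k}$. Hence, for all intervals $I$ and all $0<t\le2$,
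\begin{equation}\label{eq:cantor}
\mu(I)\le C|I|^\alpha,\qquad|\{\rho\le t\}|\le Ct^{1-\alpha}.
\end{equation}

\begin{lemma}[\textbf{One-sided bias bound}]\label{lem:construction}
There is a function $U\in C^{1,\alpha}(\R^d)$, belonging to $W^{2,p}_{\rm loc}$ if $d\ge2$, which is negative on the boundary of $[0,1]^d$ and positive somewhere inside, and which has the following property. If $x\in[0,1]^d$, $0<s\le1$ and $h_i=\frac12\max\{\rho(x_i),s\}$, then
\begin{equation}\label{eq:onesided}
(K_h*U)(x)-U(x)\ge-Cs^\beta,
\end{equation}
with $C$ independent of $x$ and $s$.
\end{lemma}
\begin{proof}
\emph{Step 1: A univariate profile.} Since $\gamma>1+\alpha$, \eqref{eq:cantor} gives $\int_0^1\rho^{\gamma-2}<\infty$. By self-similarity, the integral of $\rho^{\gamma-2}$ over a level-$k$ interval is $C\eta^{k(\gamma-1)}$. An interval $I\subset[0,1]$ with $\eta^{k+1}<|I|\le\eta^k$ meets at most three level-$k$ intervals. The rest of $I$ consists of at most four subintervals of gaps of $E$, each contributing at most $2\int_0^{|I|}t^{\gamma-2}dt$. Thus
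\[
\int_I\rho^{\gamma-2}\le C|I|^{\gamma-1}\le C|I|^\alpha .
\]
Define $G$ on $\R$, in the sense of distributions, by
\[
G''=\rho^{\gamma-2}\mathbf 1_{[0,1]}-b\mu,\qquad G(0)=G(1)=0,
\]
where $b$ is so large that $G_*:=\max_{[0,1]}G>0$. The preceding estimate and \eqref{eq:cantor} show that $G\in C^{1,\alpha}(\R)$. Put
\[
F(x):=\sum_{i=1}^dG(x_i)-\bigl(d-\tfrac12\bigr)G_* .
\]
Then $F\le-G_*/2$ on the boundary of the unit cube, and the maximum of $F$ on the cube is $G_*/2$.

Let $Y$ have density $K$, and let $x,s,h$ be as in the statement. Write $\rho_i=\rho(x_i)$. If $\rho_i\ge s$, the interval $[x_i-h_i,x_i+h_i]$ lies in a gap of $E$, and $G''\ge(3\rho_i/2)^{\gamma-2}$ on it. Since $\E Y_i=0$ and $\E Y_i^2>0$,
\[
\E G(x_i+h_iY_i)-G(x_i)\ge c_1\rho_i^\gamma,
\]
where $c_1>0$ depends only on $K$ and $\gamma$. If $\rho_i<s$, the left-hand side is at least $-Cs^\beta$ by \eqref{eq:taylor}, and $\rho_i^\gamma\le s^\beta$. Summing over $i$ gives
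\begin{equation}\label{eq:margin}
(K_h*F)(x)-F(x)\ge c_1\sigma(x)^\gamma-Cs^\beta .
\end{equation}

\emph{Step 2: Smoothing away from $E^d$.} The Hessian of $F$ has a singular part. We remove it with an error that the positive term in \eqref{eq:margin} can absorb. Let $0<\varepsilon\le1$ and $\varepsilon_k=\varepsilon2^{-k\theta}$ for $k\ge0$. Let $F_k$ be the convolution of $F$ with an even, smooth, compactly supported mollifier at scale $\varepsilon_k$. Then
\[
\|F_k-F\|_\infty\le C\varepsilon_k^\beta,\qquad
\|\nabla F_k-\nabla F\|_\infty\le C\varepsilon_k^{\beta-1},\qquad
\|D^2F_k\|_\infty\le C\varepsilon_k^{\beta-2}.
\]
For $k\ge1$, choose smooth $\zeta_k:\R^d\to[0,1]$, equal to one on $\{\sigma\le2^{-k}\}$ and supported in $\{\sigma\le2^{1-k}\}$, with $\|D^j\zeta_k\|_\infty\le C2^{jk}\le C\varepsilon_k^{-j}$ for $j\le2$. Define
\[
v_k:=\zeta_k(F_k-F_{k-1}),\qquad U:=F_0+\sum_{k\ge1}v_k .
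\]
The product rule gives $\|D^jv_k\|_\infty\le C\varepsilon_k^{\beta-j}$ for $j=0,1,2$. Since $0<\alpha<1$,
\[
|\nabla U(x)-\nabla U(x')|\le C\sum_{k\ge0}\min\{\varepsilon_k^\alpha,\varepsilon_k^{\alpha-1}|x-x'|\}\le C|x-x'|^\alpha .
\]
By \eqref{eq:cantor}, the support of $v_k$ has measure at most $C2^{-kd(1-\alpha)}$. For $d\ge2$, therefore,
\[
\|D^2v_k\|_p^p\le C\varepsilon^{-p(1-\alpha)}\,2^{-k(1-\alpha)(d-\theta p)} .
\]
These norms decay geometrically because $\theta p<d$. Hence $U\in W^{2,p}_{\rm loc}$.

\emph{Step 3: Choice of $\varepsilon$.} We have $F-U=\sum_{k\ge1}(1-\zeta_k)(F_k-F_{k-1})$, and only indices with $2^{-k}<\sigma(x)$ contribute at $x$. Thus
\[
|U-F|\le C_1\varepsilon^\beta\sigma^\gamma,
\]
with $C_1$ independent of $\varepsilon$. On the window $\prod_i[x_i-h_i,x_i+h_i]$ we have $\sigma\le2\max\{\sigma(x),s\}$. Replacing $F$ by $U$ therefore changes the left-hand side of \eqref{eq:margin} by at most $5C_1\varepsilon^\beta\{\sigma(x)^\gamma+s^\beta\}$. Choose $\varepsilon$ with $5C_1\varepsilon^\beta\le\min(c_1,G_*)$. Then \eqref{eq:onesided} holds. Also $|U-F|\le G_*/5$ on the cube, which gives the sign conditions.
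\end{proof}

\subsection{MISE upper bound}

\begin{theorem}[\textbf{Attainment by diagonal bandwidth matrices}]\label{thm:example}
Let $d\ge1$ and $0<\alpha<1$, and let $K$ satisfy Assumption~\ref{ass:kernel}. There is a compactly supported density $f\in C^{1,\alpha}(\R^d)$ such that, for all large $n$,
\[
c\,n^{-\kappa(\alpha)}\le\cR_n(f)\le\cR_n^{\rm diag}(f)\le C\,n^{-\kappa(\alpha)} .
\]
If $d\ge2$ and $1\le p<d$ is given, then $f$ can also be chosen in $W^{2,p}(\R^d)$.
\end{theorem}
\begin{proof}
Take $U$ from Lemma~\ref{lem:construction}, and let $f=Z^{-1}(U_+)^2\mathbf 1_{[0,1]^d}$, where $Z$ is the normalizing constant. The function $U_+\mathbf 1_{[0,1]^d}$ is Lipschitz, with compact support in the open cube. Since $\nabla f=2Z^{-1}U_+\mathbf 1_{[0,1]^d}\nabla U$, the density has the stated regularity. The lower bound is Theorem~\ref{thm:holder}.

\emph{Step 1: Pointwise risk.} For $x\in[0,1]^d$, let $s=s(x)>0$ be the unique solution of
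\begin{equation}\label{eq:balance}
n\,s^{2\beta}\prod_{i=1}^d\max\{\rho(x_i),s\}=1 .
\end{equation}
Then $s(x)\le s_0:=n^{-1/(d+2\beta)}$. Suppose $f(x)>0$, and put $h_i=\frac12\max\{\rho(x_i),s\}$. Once $s_0$ is smaller than the distance from the support of $f$ to the boundary of the cube, the kernel window lies in the cube; here we use $0,1\in E$. Convexity of $u\mapsto(u_+)^2$ and \eqref{eq:onesided} give
\[
(K_h*f)(x)-f(x)\ge2Z^{-1}U(x)\{(K_h*U)(x)-U(x)\}\ge-Cs^\beta .
\]
If this bias is positive, replace $h$ by $\lambda h$, with $\lambda>1$ chosen to make it zero. This is possible because $(K_{\lambda h}*f)(x)$ is continuous in $\lambda$ and tends to $0<f(x)$. In either case the squared bias is at most $Cs^{2\beta}$. By \eqref{eq:balance}, the variance is at most $\|f\|_\infty R(K)/(n\prod_ih_i)=Cs^{2\beta}$. Points with $f(x)=0$ contribute nothing, so
\[
\cR_n^{\rm diag}(f)\le C\int_{[0,1]^d}s(x)^{2\beta}\,dx .
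\]

\emph{Step 2: Integration.} For $k\ge0$, put
\[
s_k=2^{-k}s_0,\qquad V_k=\frac1{ns_k^{2\beta}}=2^{2\beta k}s_0^d,\qquad D_k=\{x\in[0,1]^d:\ s_{k+1}<s(x)\le s_k\}.
\]
Partition $D_k$ according to the integers $j_i\ge0$ for which $2^{j_i}s_k\le\max\{\rho(x_i),s_k\}<2^{j_i+1}s_k$. By \eqref{eq:balance}, a nonempty part has $\prod_i(2^{j_i}s_k)\le CV_k$. This forces $\sum_ij_i\le C(k+1)$, so there are at most $C(k+1)^d$ parts. By \eqref{eq:cantor}, each has measure at most $C\prod_i(2^{j_i}s_k)^{1-\alpha}\le CV_k^{1-\alpha}$. Since $s(x)^{2\beta}\le1/(nV_k)$ on $D_k$,
\[
\int_{[0,1]^d}s(x)^{2\beta}dx\le\frac Cn\sum_{k\ge0}(k+1)^dV_k^{-\alpha}
=\frac{Cs_0^{-d\alpha}}n\sum_{k\ge0}(k+1)^d2^{-2\alpha\beta k}\le Cn^{-\kappa(\alpha)} .\qedhere
\]
\end{proof}

\begin{corollary}[\textbf{Dimension threshold for weak $L^2$ curvature}]\label{cor:H2}
If $d\le2$, every density $f\in H^2(\R^d)$ has $\liminf_n n^{4/(d+4)}\cR_n(f)>0$. If $d\ge3$, then for every $\kappa\in(4/(d+4),1)$ there is a compactly supported density $f\in C^1(\R^d)\cap H^2(\R^d)$ with
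\[
\cR_n(f)\asymp\cR_n^{\rm diag}(f)\asymp n^{-\kappa}.
\]
\end{corollary}
\begin{proof}
For $d\le2$, an $H^2$ function belongs to $W^{2,d}_{\rm loc}$ and has a continuous version that vanishes at infinity. Thus Theorem~\ref{thm:sobolev} applies. For $d\ge3$, take $p=2$ in Theorem~\ref{thm:example}, and note that \eqref{eq:kappa} maps $(0,1)$ onto $(4/(d+4),1)$.
\end{proof}

\subsection{Position relative to standard bandwidth classes}

The gain in Corollary~\ref{cor:H2} requires both dependence on $x$ and anisotropy. Neither is enough alone.

\begin{proposition}[\textbf{Global kernels and radial kernels}]\label{prop:separate}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every density $f\in L^2(\R^d)$ has $\liminf_n n^a\inf_{W\in\cK}\MISE(\widehat f_W)>0$.
\item Every density $f\in H^2(\R^d)$ has $\liminf_n n^a\cR_n^{\rm rad}(f)>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
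Part (i) is the classical saturation argument. Choose a ball $B$ centred at zero on which the characteristic function of $f$ has modulus at least $1/2$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the integrated squared bias is at least
\[
c\Bigl(\int W(y)\int_B\{1-\cos(\xi\cdot y)\}\,d\xi\,dy\Bigr)^2\ge c\Bigl(\int W(y)\min(|y|^2,1)\,dy\Bigr)^2 .
\]
The integrated variance is at least $\{R(W)-R(f)\}/n$. Apply Lemma~\ref{lem:var}(i) with $m=1$ and $\delta(y)=\min(|y|^2,1)$.

For (ii), Corollary~\ref{cor:H2} lets us assume $d\ge3$. In the Hilbert space $\{v\in L^{2d/(d-2)}:\nabla v\in L^2\}$, let $v$ minimize $\|\nabla v\|_2$ subject to $v\ge f$. Then $\int\nabla v\cdot\nabla(w-v)\ge0$ for every competitor $w$. Let $\varphi\ge0$ be a test function, and put $u_\varepsilon=(f-v+\varepsilon\varphi)_+\le\varepsilon\varphi$. The competitors $v+\varphi$ and $v-\varepsilon\varphi+u_\varepsilon$ give
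\[
0\le\varepsilon\int\nabla v\cdot\nabla\varphi\le\int\nabla v\cdot\nabla u_\varepsilon
=\int(\nabla f+\varepsilon\nabla\varphi-\nabla u_\varepsilon)\cdot\nabla u_\varepsilon
\le\int|\Delta f|\,u_\varepsilon+\frac{\varepsilon^2}4\|\nabla\varphi\|_2^2 .
\]
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives the Lewy--Stampacchia inequality
\[
0\le\nu:=-\Delta v\le|\Delta f|\,\mathbf 1_{\{v=f\}} .
\]
The set $\{\nu>0\}$ has positive measure. Otherwise $v$ would be a harmonic function in $L^{2d/(d-2)}$, hence zero, contrary to $v\ge f$.

Almost every $x$ in this set is a Lebesgue point of $v$ and $\nu$ with $v(x)=f(x)$. Write $A_t$ for the average over the sphere of radius $t$ about such an $x$. Green's formula gives, for almost every $t>0$,
\[
f(x)-A_tf\ge v(x)-A_tv=\frac1{d\omega_d}\int_0^ts^{1-d}\Bigl(\int_{B(x,s)}\nu\Bigr)ds\ge c_x\min(t^2,1),
\]
with $c_x>0$. In particular, $f(x)>0$. For radial $W$, formula \eqref{eq:mse} remains valid with $\delta_x(y)$ replaced by $f(x)-A_{|y|}f$. Lemma~\ref{lem:var}(i) and Fatou's lemma complete the proof.
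\end{proof}

Table~\ref{tab:comparison} collects these conclusions.

\begin{table}[ht]
\centering
\caption{Existence of a density with oracle MISE $o(n^{-4/(d+4)})$, for kernels in $\cK$.}
\label{tab:comparison}
\begin{tabularx}{\linewidth}{@{}XXl@{}}
\toprule
Choice available to the oracle & Class of densities & Faster rate \\
\midrule
One kernel for all $x$ & $L^2$, any $d$ & Never\\
A radial kernel at each $x$ & $H^2$, any $d$ & Never\\
Any kernel at each $x$ & $C^{1,1}$, any $d$ & Never\\
Any kernel at each $x$ & $H^2$, $d\le2$ & Never\\
A diagonal matrix at each $x$ & $C^1\cap H^2$, $d\ge3$ & Possible\\
\bottomrule
\end{tabularx}
\end{table}

\section{Kernel Optimality under $C^{1,1}$ Smoothness}\label{sec:constant}

Under the multivariate hypotheses of \cite{KL}, only the constant can be improved. We now identify its best value. For a density $f\in C^{1,1}(\R^d)$, define the closed set
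\[
\cC:=\{x:\ f(x+y)+f(x-y)\le2f(x)\ \text{for all }y\in\R^d\}.
\]
Necessarily $f>0$ on $\cC$. Let $\cC_0$ consist of the points of $\cC$ at which $\nabla f$ is differentiable and $\det D^2f\ne0$. For $x\in\cC$, let $T(x):=\{y:\delta_x(y)=0\}$ be the set of ties. It always contains $0$. A kernel can place mass near any tie to reduce its variance, so every tie enters the constant.

\begin{lemma}[\textbf{Regularity of ties}]\label{lem:ties}
For almost every $x\in\cC_0$, the set $T(x)$ is finite, and $\nabla f$ is differentiable at $x\pm y$ for every $y\in T(x)$.
\end{lemma}
\begin{proof}
Let $x$ be a Lebesgue density point of $\cC$, and let $y\in T(x)$. Since $y$ minimizes $\delta_x$, we have $\nabla f(x+y)=\nabla f(x-y)$. The $C^1$ function $x'\mapsto\delta_{x'}(y)$ is nonnegative on $\cC$ and vanishes at $x$. Its gradient at $x$ is zero, since otherwise the function would be negative on a set of density $1/2$ at $x$. Combining these facts gives
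\begin{equation}\label{eq:fibre}
\nabla f(x+y)=\nabla f(x-y)=\nabla f(x).
\end{equation}
The area formula for the Lipschitz map $\nabla f$ \cite[Chapter~3]{EG} states that, for measurable $A$,
\[
\int_A|\det D^2f|=\int\#\{z\in A:\nabla f(z)=\xi\}\,d\xi .
\]
Apply it to balls and to the null set where $\nabla f$ is not differentiable. For $\xi$ outside a Borel null set $N$, the fibre $\{\nabla f=\xi\}$ is then finite in every ball and consists of points of differentiability. Applying the formula to $A=\cC_0\cap(\nabla f)^{-1}(N)$ shows that this set is null. Finally, $T(x)$ is bounded because $\delta_x(y)\to f(x)>0$ as $|y|\to\infty$. The lemma now follows from \eqref{eq:fibre}.
\end{proof}

At the points covered by the lemma, define
\[
H(x,y):=-\tfrac12\{D^2f(x+y)+D^2f(x-y)\},\qquad w(x):=\sum_{y\in T(x)}\{\det H(x,y)\}^{-1/2}.
\]
For $y\in T(x)$, the matrix $H(x,y)$ is the Hessian of $\delta_x$ at a minimum, so it is positive semidefinite. We use the conventions $0^{-1/2}=\infty$ and $1/\infty=0$.

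\begin{theorem}[\textbf{Exact oracle constant}]\label{thm:constant}
Let $f\in C^{1,1}(\R^d)$ be a density with weak Hessian $D^2f\in L^2(\R^d)$. Then
\[
\lim_{n\to\infty}n^{4/(d+4)}\cR_n(f)=\Lambda(f):=c_d\int_{\cC_0}\Bigl\{\frac{f(x)}{w(x)}\Bigr\}^{4/(d+4)}dx\in(0,\infty),
\]
where
\[
c_d:=\frac d{d+4}\left\{\frac{(d+2)(d+4)}{2^{1+d/2}\,d\,\omega_d}\right\}^{4/(d+4)} .
\]
If $T(x)=\{0\}$ for almost every $x\in\cC_0$, this becomes
\begin{equation}\label{eq:noties}
\Lambda(f)=c_d\int_{\cC}f^{4/(d+4)}\,\{\det(-D^2f)\}^{2/(d+4)} .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: Points outside $\cC$.} If $f(x)=0$, then $e_n(x)=0$. Otherwise, choose $y_0$ with $\delta_x(y_0)<0$. A kernel concentrated near $\pm y_0$ has positive bias, and a sufficiently spread kernel has negative bias. A convex combination of the two is unbiased and does not depend on $n$. Hence $e_n(x)=O(1/n)$ and $n^ae_n(x)\to0$.

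\emph{Step 2: Points in $\cC$.} Suppose that $y\in T(x)$ and that $\nabla f$ is differentiable at $x\pm y$. Then
\[
\delta_x(y+z)=\tfrac12z^\top H(x,y)z+o(|z|^2).
\]
Rescaling $z$ by $\sqrt t$ shows that, for every sufficiently small fixed $\varepsilon>0$,
\[
t^{-d/2}\,|\{\delta_x\le t\}\cap B(y,\varepsilon)|\longrightarrow2^{d/2}\omega_d\{\det H(x,y)\}^{-1/2}\qquad(t\downarrow0).
\]
For definite $H(x,y)$ this follows by comparison with two ellipsoids. For singular $H(x,y)$ the limit is infinite, by Fatou's lemma.

At almost every $x\in\cC\setminus\cC_0$, the matrix $H(x,0)$ exists and is singular. Lemma~\ref{lem:var}(ii) then gives $n^ae_n(x)\to0$. At almost every $x\in\cC_0$, Lemma~\ref{lem:ties} applies, and $\delta_x$ is bounded away from zero outside small disjoint balls around the ties. Therefore $t^{-d/2}|\{\delta_x\le t\}|\to2^{d/2}\omega_dw(x)$, and Lemma~\ref{lem:var}(ii) gives
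\[
n^ae_n(x)\to c_d\{f(x)/w(x)\}^a .
\]

\emph{Step 3: Integration.} Compare with $K_h$ for the scalar bandwidth $h=n^{-1/(d+4)}$. This gives
\[
0\le n^ae_n\le q_n:=\Bigl(\frac{K_h*f-f}{h^2}\Bigr)^2+h^d(K_h^2*f).
\]
The second term converges in $L^1$ to $R(K)f$. For the first, we use the argument of \cite[Theorem~6.4]{KL}. The integral Taylor formula gives
\[
\frac{K_h*f-f}{h^2}=\int K(u)\int_0^1(1-t)\,u^\top D^2f(\cdot-thu)\,u\,dt\,du,
\]
which converges in $L^2$ by continuity of translations. Thus $q_n$ converges in $L^1$ to some $q$. Dominated convergence applies to $\min(n^ae_n,q)$, and the remainder is at most $(q_n-q)_+$. This proves that the limit equals $\Lambda(f)$ and is finite. It is positive by Theorem~\ref{thm:holder} with $\alpha=1$. Formula \eqref{eq:noties} follows from $H(x,0)=-D^2f(x)$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[\textbf{The Gaussian density}]
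For the standard normal density $\phi$ on $\R^d$,
\[
\delta_x(y)=\phi(x)\{1-e^{-|y|^2/2}\cosh(x\cdot y)\}.
\]
Hence $\cC$ is the closed unit ball, and $T(x)=\{0\}$ there. Since $\det(-D^2\phi(x))=\phi(x)^d(1-|x|^2)$,
\[
\Lambda(\phi)=c_d\int_{|x|\le1}\phi(x)^{(2d+4)/(d+4)}(1-|x|^2)^{2/(d+4)}\,dx .
\]
For $d=1$ this is approximately $0.205$. The Epanechnikov estimator with the best constant bandwidth has constant $c_1R(\phi'')^{1/5}\approx0.320$. The largest possible asymptotic reduction in MISE is therefore about $36\%$.
\end{example}

\begin{example}[\textbf{A Huber-type density}]
Consider the density of \cite[Example~9.2]{KL}. It is proportional to $e^{-x^2/2}$ for $|x|\le c$ and to $e^{c^2/2-c|x|}$ otherwise. At $x=c$ its second derivative jumps from $(c^2-1)f(c)$ to $c^2f(c)$, so
\[
\delta_c(y)=-\tfrac14(2c^2-1)f(c)\,y^2+o(y^2).
\]
If $1/\sqrt2<c<1$, then $f''$ is negative and bounded away from zero on $(-c,c)$. Nevertheless, the closed set $\cC$ misses a neighbourhood of $\pm c$. Thus $\cC$ cannot be replaced in \eqref{eq:noties} by the region of local concavity.
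\end{example}

\section{Discussion}\label{sec:discussion}

With a constant bandwidth, square-integrability of the weak Hessian is the natural condition for the second-order expansion. With local anisotropic kernels, the integrability exponent that makes the rate unimprovable is $d$. The Lipschitz-gradient hypothesis of \cite{KL} is above this threshold in every dimension, so under the multivariate assumptions of that paper only the constant can be lowered, and at best to $\Lambda(f)$. The hypothesis $f\in H^2$ falls below the threshold when $d\ge3$.

All results concern deterministic kernels chosen with knowledge of $f$, and the constants in the lower bounds depend on $f$. We do not claim that the rates in Theorem~\ref{thm:example} or the constant $\Lambda(f)$ can be reached adaptively. The lower bounds do not cover data-dependent kernels, kernels that are not even, or bandwidths attached to the observations. Nonnegativity is essential, since signed higher-order kernels give faster rates for smooth densities.

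\end{document}
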